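# Optimal Numbers of Genetic Perturbations for Resolving Cyclic Regulatory Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Logsdon and Mezey showed that a linear Gaussian network on $p$ genes is determined up to the reversal of directed cycles if every gene has a perturbation of its own. This requires $p$ loci without pleiotropy. We ask how many perturbations the conclusion really needs.

**Results:** The same conclusion holds for every network with $\log_2p+\frac12\log_2\log_2p+O(1)$ perturbations, whose targets need not be known. Our construction is within one perturbation of the optimum for every $p$, and exactly optimal for almost all $p$. We also study the stronger goal of identifying the network and its coefficients from one generic distribution. If each gene lies on at most $k$ cycles of length two, the optimal number is $\lceil\log_2p\rceil$ for $k=0$, $\lceil\log_2p\rceil+1$ for $k=1$, and $\log_2p+\Theta(k\log(2+k^{-1}\log p))$ for $2\le k<p$.

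## 1 INTRODUCTION

Networks with conflicting regulatory interpretations can generate the same distribution of gene expression. Expression quantitative trait loci (eQTL) reduce this ambiguity by shifting the expression of their target genes. The main theorem of Logsdon and Mezey (2010, Theorem 2) assumes that each gene has a *private* locus, which acts directly on no other gene. It concludes that an acyclic network has no equivalent alternative, and that the alternatives to a cyclic network arise by reversing cycles. Later work on this model kept a separate input for each gene (Bazerque *et al.*, 2013; Cai *et al.*, 2013).

Other results on cyclic networks are of two kinds. The first kind uses richer data, such as non-Gaussian errors (Lacerda *et al.*, 2008), changes in error variances (Rothenhäusler *et al.*, 2015), or experiments that independently randomize known sets of variables (Hyttinen *et al.*, 2012). Optimal designs for such experiments come from Sperner families and have logarithmic size (Hyttinen *et al.*, 2013). One experiment, however, can measure about $p^2/4$ effects. One locus supplies only $p$ mean shifts and leaves the covariance unchanged.

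The second kind uses the zero pattern of a Gaussian model. Zheng *et al.* (2022) study mixing matrices whose column supports are not nested, under further hypotheses. Ng *et al.* (2023) obtain a unique sparsest factor when column supports differ pairwise in at least two entries, but both the true model and its rivals must be acyclic. Ghassami *et al.* (2020, Proposition 5) state that this two-entry condition leaves only cycle reversals in any directed graph. That would make $\lceil\log_2p\rceil+1$ loci sufficient for all networks. We show that both the statement and this count fail when, as in Johnson and Semnani (2025), models are compared up to closure.

In this paper we weaken the hypothesis of Logsdon and Mezey to the following: for each edge $i\to j$, some locus perturbs $i$ but not $j$ (Theorem 1). This reduces the number of loci exponentially, and the resulting number is optimal to within one (Theorem 4). We then strengthen the conclusion to recovery from a single generic distribution (Theorems 2 and 3), and determine how the cost depends on the amount of reciprocal regulation (Theorem 5). Throughout, a rival model may have any network and any perturbation targets.

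## 2 THE NETWORK MODEL

For $p\ge2$ genes and $m$ loci, expression levels $Y$ and genotypes $X$ satisfy

$$Y\Lambda=XB+E. \tag{1}$$

Here $\Lambda$ is an invertible $p\times p$ matrix with unit diagonal, $B$ is $m\times p$, and $X$ has full column rank. The rows of $E$ are independent $N(0,R)$ vectors, with $R$ diagonal and positive definite.

The *network* is the directed graph on the genes in which $i\to j$ allows $\Lambda_{ij}\neq0$. Two genes are *partners* if each has an edge to the other. The *signature* $S_j$ is the set of loci $a$ for which $B_{aj}$ may be nonzero, and $(S_1,\dots,S_p)$ is the *design*. A network and a design together form a *topology* $F=(F_1,\dots,F_p)$, where

$$F_j=\{j\}\cup\{\text{genes } i: i\to j\}\cup S_j .$$

Its number of parameters is $|F|=\sum_j|F_j|$. Topologies are always compared on the same genes and loci.

## 3 EQUIVALENCE AND IDENTIFICATION

Following Logsdon and Mezey, put

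$$\Gamma=\begin{bmatrix}\Lambda\\ B\end{bmatrix}R^{-1/2},\qquad \Sigma=\varphi(\Gamma)=\Gamma\Gamma^T. \tag{2}$$

The law of expression given genotype has regression matrix $\Pi=B\Lambda^{-1}$ and precision $\Sigma_{yy}=\Lambda R^{-1}\Lambda^T$. The other blocks of $\Sigma$ are $\Sigma_{xy}=\Pi\Sigma_{yy}$ and $\Sigma_{xx}=\Pi\Sigma_{yy}\Pi^T$. Thus this law and $\Sigma$ determine each other.

Let $V(F)$ be the space of real matrices whose $j$th column $\gamma_j$ is supported in $F_j$, and let $M(F)=\varphi(V(F))$. This semialgebraic set is closed, because $\operatorname{tr}\varphi(\Gamma)=\|\Gamma\|^2$. Up to column signs, the matrices (2) are dense in $V(F)$. So $M(F)$ is the closure of the set of $\Sigma$ generated by $F$.

**Definition of equivalence:** $F$ and $G$ are *equivalent* if $M(F)=M(G)$.

Topologies that generate exactly the same distributions are equivalent in this sense. Our sufficiency results therefore also hold under the definition of Logsdon and Mezey. The lower bounds refer to the definitions given here.

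Suppose that $G_{\pi(j)}=F_j$ for a permutation $\pi$ and all $j$. Then $\pi(j)\in F_j$, so either $\pi(j)=j$ or $\pi(j)\to j$. The nontrivial cycles of $\pi$ thus trace disjoint directed cycles of $F$, and these run backwards in $G$. We call $G$ a *cycle reversal* of $F$, allowing $\pi$ to be the identity. An acyclic topology has no cycle reversal other than itself.

**Definition of resolution:** $F$ is *resolved* if every equivalent topology is a cycle reversal of $F$.

This is the conclusion of the theorem of Logsdon and Mezey. It compares whole models. The next notion concerns one distribution.

**Definition of identification:** $F$ is *identified* if the following holds for almost every $\Gamma\in V(F)$. Whenever $\dim M(G)\le|F|$, $\Gamma'\in V(G)$ and $\varphi(\Gamma')=\varphi(\Gamma)$, the matrix $\Gamma'$ is a signed column permutation of $\Gamma$, and $G$ is the corresponding cycle reversal of $F$.

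The rivals $G$ include every topology with no more edges than $F$. Some such bound is unavoidable, since the topology with all possible edges fits every distribution. An identified topology is resolved. The converse fails: the unperturbed 3-cycle is resolved by Theorem 1 below, but an acyclic network with three edges fits all its distributions.

We use two standard facts about a matrix $\Gamma$ of rank $p$. First, $\varphi(\Gamma')=\varphi(\Gamma)$ implies $\Gamma'=\Gamma Q$ with $Q$ orthogonal. Second,

$$Z\Gamma^T+\Gamma Z^T=0\quad\Longrightarrow\quad Z=\Gamma A\ \text{ with }A^T=-A. \tag{3}$$

To see (3), multiply on the right by a right inverse of $\Gamma^T$ to obtain $Z=\Gamma A$, and substitute back.

## 4 SUFFICIENT PERTURBATIONS

Theorem 1 gives a condition for resolution. Theorem 2 derives identification from rank conditions, and Theorem 3 verifies those conditions from the signatures. A lemma then removes the cycle reversals when the design is known.

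**Theorem 1:** If no $F_i$ is contained in $F_j$ for $j\neq i$, then $F$ is resolved. In particular, $F$ is resolved if $S_i\not\subseteq S_j$ for every edge $i\to j$ of the network.

**Proof:** Suppose that $vv^T=\sum_j\gamma_j\gamma_j^T$ with $v\ne0$. Every vector orthogonal to $v$ is orthogonal to each $\gamma_j$. So each $\gamma_j$ is a multiple of $v$, and one of them is nonzero. Consequently, for any topology $G$, we have $vv^T\in M(G)$ exactly when $v$ is supported in some $G_j$.

Hence $M(G)$ determines the maximal sets among $G_1,\dots,G_p$. If $M(G)=M(F)$, these are the $p$ distinct sets $F_j$, so $G$ is a permutation of $F$. Finally, $F_i\subseteq F_j$ would imply both $i\to j$ and $S_i\subseteq S_j$. ∎

Call $F$ *rigid* if, for some $\Gamma\in V(F)$, the only skew-symmetric $A$ with $\Gamma A\in V(F)$ is zero. Let $F^a$ be $F$ with locus $a$ added to every signature. Call $a$ *spare* if, for some $\Gamma\in V(F)$, the only skew-symmetric $A$ with $\Gamma A\in V(F^a)$ is zero. Each condition says that a matrix depending linearly on $\Gamma$ has full column rank. If it holds for one $\Gamma$, it holds outside a proper algebraic subset of $V(F)$.

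The next theorem is analogous to Tanigawa's (2015) result that vertex-redundant rigidity of a framework implies global rigidity. Comparing tangent spaces at a generic point is a method from rigidity theory and tensor decomposition (Connelly, 2005; Chiantini and Ottaviani, 2012; Gortler *et al.*, 2019).

**Theorem 2:** Let $F$ be rigid. Suppose that, for every edge $i\to j$ of the network, some spare locus belongs to exactly one of $S_i$ and $S_j$. Then $F$ is identified.

**Proof:** *Step 1: a common tangent space.* Put $D=|F|$. Let $U\subseteq V(F)$ consist of the matrices of rank $p$ that have all permitted entries nonzero and satisfy the rank conditions for rigidity and for every spare locus. This set is open, semialgebraic and of full measure. By (3), $\varphi$ is an immersion on $U$.

Let $\Omega$ be the union of the finitely many sets $M(G)$ of dimension at most $D$. It is semialgebraic of dimension $D$. It therefore has a relatively open semialgebraic subset $\Omega_0$ that is a smooth embedded $D$-manifold, with $\dim(\Omega\setminus\Omega_0)<D$ (Bochnak *et al.*, 1998, Sections 2.8 and 2.9).

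For each of these $G$, the set $V(G)\cap\varphi^{-1}(\Omega_0)$ is open in $V(G)$. By Sard's theorem, the critical values of $\varphi$ on it form a null subset of $\Omega_0$. Since $\varphi$ is an immersion on $U$, almost every $\Gamma\in U$ gives a point $\Sigma=\varphi(\Gamma)$ of $\Omega_0$ that is a regular value for every such $G$.

Fix such a $\Gamma$, and let $T$ be the tangent space of $\Omega_0$ at $\Sigma$. Let $\Gamma'=\Gamma Q\in V(G)$ be a rival, with $Q$ orthogonal. By regularity,

$$T=d\varphi_{\Gamma'}(V(G))=\operatorname{span}\{\gamma'_jw^T+w\gamma_j'^T:\ 1\le j\le p,\ \operatorname{supp}w\subseteq G_j\}. \tag{4}$$

Likewise $T=d\varphi_\Gamma(V(F))$.

*Step 2: rescaling one rival equation.* Let $q$ be a column of $Q$. Multiplying the corresponding column of $\Gamma'$ by $\sqrt{1+t}$ changes $\Sigma$ to

$$\Sigma_t=\Gamma(I+tqq^T)\Gamma^T$$

and leaves the span in (4) unchanged. For small $t$, therefore, $\Sigma_t\in\Omega_0$ and the tangent space at $\Sigma_t$ is still $T$.

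The inverse function theorem gives a smooth curve $\Gamma_t\in U$ with $\Gamma_0=\Gamma$ and $\varphi(\Gamma_t)=\Sigma_t$. It satisfies $d\varphi_{\Gamma_t}(V(F))=T$. The matrices $\Gamma_t$, $\Sigma_t$ and $\Gamma$ have the same column space. So $\Gamma_t=\Gamma C_t$, where $C_0=I$ and $C_tC_t^T=I+tqq^T$. The derivative $C$ of $C_t$ at zero satisfies

$$\Gamma C\in V(F),\qquad C+C^T=qq^T. \tag{5}$$

Let $N_j$ be the set of spare loci in $S_j$. We claim that

$$C_{ij}\neq0\quad\Longrightarrow\quad N_j\subseteq N_i. \tag{6}$$

Take $a\in N_j$, with coordinate vector $e_a$, and let $r$ be column $j$ of $C_t$. The matrix $e_a(\Gamma r)^T+(\Gamma r)e_a^T$ lies in $d\varphi_{\Gamma_t}(V(F))=T$. It therefore equals $\Delta\Gamma^T+\Gamma\Delta^T$ for some $\Delta\in V(F)$.

By (3), $e_ar^T-\Delta=\Gamma A$ with $A$ skew-symmetric. The left side lies in $V(F^a)$ and $a$ is spare, so $A=0$. Thus $e_ar^T\in V(F)$, which means that $(C_t)_{ij}=0$ whenever $a\notin S_i$. Differentiating proves (6).

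*Step 3: $q$ has only one nonzero entry.* Let $K$ be the support of $q$. By (5) and (6), the sets $N_j$ with $j\in K$ form a chain under inclusion. Also, whenever $N_j\subsetneq N_l$, we have $C_{jl}=0$ and hence $C_{lj}=q_lq_j$. Column $j$ of $\Gamma C$ is therefore

$$\sum_{l:\,N_l=N_j}C_{lj}\gamma_l\;+\;q_j\sum_{l:\,N_l\supsetneq N_j}q_l\gamma_l, \tag{7}$$

and this vector is supported in $F_j$.

Choose $i\in K$ with $N_i$ largest, and consider the class of all genes $j$ with $N_j=N_i$. For these $j$ the second sum in (7) vanishes. By hypothesis, no edge joins two genes of the class. For distinct $l,j$ in the class, entry $l$ of (7) is thus $C_{lj}\Gamma_{ll}$, while $l\notin F_j$. Hence $C_{lj}=0$, and likewise $C_{jl}=0$. By (5), $i$ is the only member of $K$ in the class.

If $K\ne\{i\}$, choose $j\in K\setminus\{i\}$ with $N_j$ largest. Then $N_j\subsetneq N_i$, and the second term of (7) is $q_jq_i\gamma_i$. At a locus $a\in N_i\setminus N_j$ the first sum vanishes, so entry $a$ of (7) is $q_jq_i\Gamma_{ai}\neq0$. This contradicts $a\notin F_j$.

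*Step 4: the rival topology.* Step 3 applies to every column of $Q$, so $Q$ is a signed permutation. The fiber over $\Sigma$ in $V(G)$ is therefore finite. By regularity it is a manifold of dimension $|G|-D$, so $|G|=D$. Since $\Gamma'$ has $D$ nonzero entries, $G$ is exactly its support. ∎

The hypothesis of Logsdon and Mezey is a special case of both theorems. For Theorem 1 this is immediate. For Theorem 2, a private locus of gene $i$ forces row $i$ of $A$ to vanish, and $p-1$ zero rows force a skew-symmetric matrix to vanish. So $F$ is rigid and every locus is spare.

**Theorem 3:** Let $k_j$ be the number of partners of gene $j$. Then $F$ is identified if

1. $S_i\ne S_j$ for every edge $i\to j$ of the network, and
2. $|S_i\,\triangle\,S_j|\ge k_i+k_j$ for every pair of partners $i,j$.

**Proof:** By Theorem 2, it suffices to show that $F$ is rigid and every locus is spare. As in Améndola *et al.* (2020), we test the rank where the gene block of $\Gamma$ is the identity. Take the permitted entries of the locus block to be algebraically independent.

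Let $A$ be skew-symmetric, and suppose that $\Gamma A$ has the zeros prescribed by $F$, except possibly in the row of one locus $a$. The gene rows and skew-symmetry give $A_{ij}=0$ unless $i,j$ are partners.

Let $i,j$ be partners. Their signatures differ in at least $k_i+k_j-1$ loci other than $a$. After exchanging $i$ and $j$ if necessary, there is a set $J\subseteq S_i\setminus S_j$ of $k_j$ loci that avoids $a$. Column $j$ of $\Gamma A$ vanishes on $J$, so

$$\sum_{l\text{ a partner of }j}A_{lj}\,\Gamma_{J,l}=0 .$$

The $k_j$ entries of $\Gamma_{J,i}$ are algebraically independent over the entries of the other $k_j-1$ vectors. So $\Gamma_{J,i}$ lies outside their span, and $A_{ij}=0$. Thus $A=0$. ∎

For a network without partners, only the first condition remains, however many longer cycles it contains. Private loci on a vertex cover then suffice. So do $\lceil\log_2\chi\rceil$ loci that encode a proper coloring with $\chi$ colors.

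**Lemma 1:** Suppose that adjacent genes have different signatures and the design is known. If $F$ is resolved, no other topology with this design is equivalent to it. If $F$ is identified, then generic $\Lambda$, $B$ and $R$ are unique among the rivals with this design.

**Proof:** A cycle reversal that preserves the design has $S_{\pi(j)}=S_j$ for all $j$. This excludes $\pi(j)\to j$, so $\pi$ is the identity. The positive diagonal in (2) fixes the column signs, and $\Gamma$ then determines $R$, $\Lambda$ and $B$. ∎

## 5 NECESSARY PERTURBATIONS

We now determine how small a design can be if it must work for a whole class of networks. Lemma 2 produces equivalent topologies. Theorem 4 uses it to treat resolution, and Theorem 5 treats identification.

**Lemma 2:** Let $H$ be a set of genes and $j\notin H$. Suppose that $F_j\subseteq F_i$ for all $i\in H$, and that $J=\bigcup_{i\in H}(F_i\setminus F_j)$ has fewer than $|H|$ elements. Then deleting any one element $g\ne j$ from $F_j$ gives an equivalent topology.

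**Proof:** Let $\Gamma\in V(F)$. Since $|J|<|H|$, there is a unit vector $z$ supported in $H$ such that $\Gamma z$ vanishes on $J$. Then $\Gamma z$ is supported in $F_j$.

Let $Q$ rotate the plane of $e_j$ and $z$ through an angle $\theta$ and fix its orthogonal complement. Passing to $\Gamma Q$ changes only the columns in $H\cup\{j\}$, and changes them by combinations of $\gamma_j$ and $\Gamma z$. Hence $\Gamma Q\in V(F)$. Its $j$th column is $\cos\theta\,\gamma_j+\sin\theta\,\Gamma z$, whose entry $g$ vanishes for some $\theta$. So the smaller topology generates $\varphi(\Gamma)$. The reverse inclusion is clear. ∎

The case $|H|=1$ is the parent reduction of Ghassami *et al.* (2020). Larger $H$ gives the counterexample mentioned in the Introduction. Take seven genes with all edges in both directions, and four loci. Let the signatures be the empty set and the six pairs. Treating the loci as source nodes gives an 11-node graph whose support columns differ pairwise in at least two entries. Since $4<6$, Lemma 2 nevertheless deletes an edge into the unperturbed gene without changing the closure of the model.

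Write $W_m=\binom m{\lfloor m/2\rfloor}$ and $s(p)=\min\{m:W_m\ge p\}$. By Stirling's formula,

$$s(p)=\log_2p+\tfrac12\log_2\log_2p+O(1).$$

**Theorem 4:** Let $m^*(p)$ be the least number of loci in a design that resolves every network on $p$ genes. Then

$$s(p)-1\le m^*(p)\le s(p).$$

Moreover, $m^*(p)=s(p)$ for all but $O(P/\log P)$ values $p\le P$.

**Proof:** For the upper bound, take $m=s(p)$, give the genes distinct signatures of size $\lfloor m/2\rfloor$, and apply Theorem 1.

For the lower bound, suppose that a design on $m$ loci resolves the network with all edges in both directions. Its family $\mathcal S$ of signatures has two properties.

(a) Any two signatures differ in at least two loci.

(b) For $S\in\mathcal S$ and any set $J$ of loci disjoint from $S$, at most $|J|$ members $S'$ satisfy $S\subsetneq S'\subseteq S\cup J$.

Indeed, if two signatures coincide or (b) fails, Lemma 2 deletes an edge. If $S_i=S_j\cup\{a\}$ with $a\notin S_j$, add $a$ to $S_j$. Lemma 2 shows that this enlarged topology is equivalent to the original one. In each case an equivalent topology has a different number of edges, so it is not a cycle reversal.

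We show that (a) and (b) imply $|\mathcal S|\le W_{m+1}$, which gives $s(p)\le m+1$. We use the chain method of Lubell (1966). For related bounds on families in which each set has few supersets, see De Bonis and Katona (2007).

Let $x_r$ be the fraction of $r$-sets that lie in $\mathcal S$. Choose a maximal chain of subsets uniformly at random. By (a) it cannot meet $\mathcal S$ at two consecutive levels, so $x_r+x_{r+1}\le1$.

Fix $1\le h\le m-2$, and consider only members of size at most $h$. Condition on the chain passing through such a member $S$, and put $c=m-|S|$. If $|S|\ge h-1$, then $S$ is the last such member on the chain. Otherwise $c\ge4$. By (b), $S$ has at most $c$ proper supersets among these members. Each adds between $2$ and $c-2$ elements, so lies on the chain with conditional probability at most $1/\binom c2$. Thus $S$ is last with conditional probability at least $(c-3)/(c-1)$. These events are disjoint for different $S$, and so

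$$x_h+x_{h-1}+\sum_{r\le h-2}\frac{m-r-3}{m-r-1}\,x_r\le1. \tag{8}$$

*Case $1\le m\le5$.* Property (a) gives $|\mathcal S|\le2^{m-1}\le W_{m+1}$.

*Case $6\le m\le11$.* For $m=6$ we have

$$x_4+x_3+\tfrac13x_2+\tfrac12x_1+\tfrac35x_0\le1,\qquad x_3+x_2+\tfrac12x_1+\tfrac35x_0\le1,$$

$$x_4+x_5\le1,\qquad x_5+x_6\le1.$$

Add these with weights $10,12,5,1$. The coefficient of each $x_r$ is at least $\binom6r$, so $|\mathcal S|\le28$.

Splitting a family according to membership of one locus, and deleting that locus, gives two families that satisfy (a) and (b). For $m=6,\dots,11$ we obtain the bounds $28,56,112,224,448,896$. The corresponding values of $W_{m+1}$ are $35,70,126,252,462,924$.

*Case $m\ge12$.* At most $m+1$ sets have size above $m-2$. So (8) with $h=m-2$ gives

$$|\mathcal S|\le m+1+\max\left\{W_m,\ \max_{c\ge4}\frac{c-1}{c-3}\binom mc\right\}. \tag{9}$$

The terms with $c\ge6$ are at most $\frac53W_m$. The other two satisfy $3\binom m4\le2\binom m5\le\frac{12}7\binom m6$. Therefore

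$$|\mathcal S|\le m+1+\tfrac{12}7W_m\le\tfrac{13}7W_m\le\tfrac{2(m+1)}{m+2}W_m\le W_{m+1}.$$

For the last assertion, the terms of (9) with $c\ge m/4$ are at most $(1+O(1/m))W_m$, and the others are exponentially smaller than $W_m$. So $m^*(p)=m=s(p)-1$ requires $W_m<p\le(1+O(1/m))W_m$. The number of such $p\le P$ is $O\big(\sum_{m:\,W_m<P}W_m/m\big)=O(P/\log P)$. ∎

For $0\le k<p$, call a design *$k$-sufficient* if it identifies every network in which each gene has at most $k$ partners. Let $m_k(p)$ be the least number of loci in such a design, and put $\ell=\log_2p$.

**Theorem 5:**

1. A design is $0$-sufficient exactly when its signatures are distinct. It is $1$-sufficient exactly when they differ pairwise in at least two loci. Hence $m_0(p)=\lceil\ell\rceil$ and $m_1(p)=\lceil\ell\rceil+1$.
2. For fixed $k\ge2$ and $p\to\infty$,
$$\lfloor k/2\rfloor\log_2\ell-O(1)\le m_k(p)-\ell\le(k-1)\log_2\ell+O(1).$$
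In particular, $m_2(p)=\ell+\log_2\ell+O(1)$.
3. For all $2\le k<p$, with absolute implied constants,
$$m_k(p)-\ell=\Theta\big(k\log_2(2+\ell/k)\big).$$

**Proof:** *A sufficient condition.* By Theorem 3, distinct signatures at pairwise Hamming distance at least $2k$ are $k$-sufficient.

*A necessary condition.* Let $H$ be a set of $r$ genes, where $2\le r\le k+1$, and let $J$ be a set of loci containing all their signatures. A $k$-sufficient design must satisfy

$$\sum_{j\in H}|J\setminus S_j|>\binom r2. \tag{10}$$

To see this, let $F$ have all edges in both directions within $H$ and no other network edges. Form $G$ by putting a complete acyclic network on $H$ instead, and giving each gene of $H$ the signature $J$. An orthogonal transformation of the columns in $H$ makes the $H\times H$ block of any $\Gamma\in V(F)$ triangular. Hence $M(F)\subseteq M(G)$. If (10) fails, then $|G|\le|F|$. Since $G$ is acyclic, it is not a cycle reversal of $F$, and so $F$ is not identified.

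*Part 1.* If $S_i=S_j$, Lemma 2 makes the network with the single edge $i\to j$ equivalent to the one with both edges between $i$ and $j$. So distinct signatures are necessary. For $k\ge1$, condition (10) with $r=2$ and $J=S_i\cup S_j$ requires distance at least two. The largest binary codes of length $m$ with distances one and two have $2^m$ and $2^{m-1}$ words, which gives the two formulas.

*Upper bounds in parts 2 and 3.* For fixed $k$ and large $u$, the extended binary BCH code of length $2^u$ has distance at least $2k$ and at most $(k-1)u+1$ check bits (MacWilliams and Sloane, 1977). Take $u=\lceil\log_2(2\ell)\rceil$ and shorten the code to dimension $\lceil\ell\rceil$. This proves the upper bound in part 2.

Put $g=k\log_2(2+\ell/k)$, so that $k\le g\le k+\ell$, and write $b(n,t)=\sum_{i\le t}\binom ni$. Greedy selection gives $p$ words at distance at least $2k$ whenever $2^m\ge p\,b(m,2k)$. Take $m=\lceil\ell+12g\rceil$. Then $2\le m/k\le13(2+\ell/k)$, so

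$$\log_2b(m,2k)\le2k\log_2\frac{em}{2k}\le2k\log_226+2g\le12g.$$

This proves the upper bound in part 3.

*Lower bounds in parts 2 and 3.* Consider a $k$-sufficient design on $m$ loci, and put $t=\lfloor k/2\rfloor$. Apply (10) with $r=2t+1$. Every set $J$ then contains at most $2t$ signatures with $|J\setminus S_j|\le t$. Counting these pairs gives

$$\sum_jb(m-|S_j|,t)\le2t\,2^m.$$

The signatures are distinct, so by the entropy bound at most $2^{0.82m}$ of them have $m-|S_j|<m/4$. With $n=\lceil m/4\rceil$, it follows that $p\le2^{0.82m}+2t\,2^m/b(n,t)$. Hence

$$m-\ell\ \ge\ \min\{0.18m,\ \log_2b(n,t)-\log_2(2t)\}-1. \tag{11}$$

For fixed $k$, we have $m\ge\ell$ and $\log_2b(n,t)=t\log_2m+O(1)$. This proves the lower bound in part 2.

For general $k$, apply (10) with $r=k+1$ and $J$ the set of all loci. This gives $m>k/2$, so $g\le3m$. Put $v=\min(n,t)$, which lies between $k/8$ and $k/2$. Since $b(n,t)\ge\max\{2^v,(n/v)^v\}$,

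$$\log_2b(n,t)\ \ge\ \frac k8\log_2\max\Big\{2,\frac\ell{2k}\Big\}\ \ge\ \frac g{24}.$$

Now (11) gives $m-\ell\ge g/24-\log_2g-1$, which proves the lower bound in part 3 for large $g$. For bounded $g$, use $m-\ell\ge1$ from part 1. ∎

## 6 DISCUSSION

For 20,000 genes, the condition of Logsdon and Mezey requires 20,000 loci. Here 17 loci resolve every network, and 15 identify every network without partners. In Theorem 5, the networks used for the lower bounds with $k\ge1$ have at most $k$ regulators per gene. The same counts therefore apply to the class of sparse networks with in-degree at most $k$.

The cost of identification is governed by cycles of length two. It is $(1+o(1))\log_2p$ exactly when $k=o(\log p)$, and it reaches order $p$ only when $k$ has order $p$.

The smallest designs are strongly pleiotropic, so they are most relevant when perturbations can be engineered. For natural variation, Theorems 1 to 3 can be applied to whichever loci are present. All results concern exact distributions with uncorrelated errors. We give no sample-size bound or efficient reconstruction algorithm, and with pleiotropy the network can no longer simply be read from the zeros of $\Sigma_{yx}$. The exceptional values of $p$ in Theorem 4 and the coefficient of $\log_2\log_2p$ for $k\ge3$ remain undetermined.

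## 7 CONCLUSION

A private perturbation for every gene is exponentially more than is needed to determine a network up to cycle reversal. The optimal number is $s(p)$ or $s(p)-1$. For networks with boundedly many partners per gene, $\log_2p+O(\log\log p)$ perturbations also determine generic coefficients from a single distribution, up to the same ambiguity.
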